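\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\def\E{\mathrm{E}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Loss-minimizing capacity allocation in an ordered system with many servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unit of service capacity is divided among $n$ exponential servers. Customers arrive in a renewal stream of rate $\rho$, take the fastest idle server, never move, and are lost if every server is busy. We ask how fast the minimal blocking probability falls with $n$. For fixed $\rho<1$ it equals $\sigma^n\exp\{(C+o(1))\sqrt n\}$, where $\sigma$ is the decay rate of the GI/M/1 queue and $C>0$ is explicit. Near-optimal allocations have a unique limit shape, in which a constant times $\sqrt n$ servers hold all but a vanishing part of the capacity. For $\rho<1$ we also find the asymptotic optimum under a bound on the expected delay that tends to infinity, with finitely or infinitely many servers. For $\rho\ge1$ and inter-arrival times of finite variance we find the leading term of the excess blocking over $1-1/\rho$. At $\rho=1$ it is of order $(\log n)^2/n$. The analysis rests on a martingale representation of the overflow recursion.
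\end{abstract}

\section{Introduction}\label{sec:intro}

How much can blocking be reduced by cutting a fixed service capacity into more pieces? Suppose that the total capacity is one, that there is no waiting room, and that each customer stays until completion at the fastest server that was idle when he arrived. An additional server gives one more place to hold a customer, but its rate must be taken from the others, and capacity is wasted whenever a fast server idles while a slow one works. The natural benchmark is a single server of rate one with room for $n$ customers. For renewal arrivals of rate $\rho<1$ its loss probability is of order $\sigma^n$, where $\sigma$ is the usual GI/M/1 root \cite{CKW}. For Poisson arrivals $\sigma=\rho$, whereas $n$ equal servers give only $(\rho e^{1-\rho})^{n+o(n)}$.

The question is prompted by the infinite server model of Hassin and Ravner \cite{HR}. There the probability $p_n$ that an arrival finds the $n$ fastest servers busy is a product $\ell_1\cdots\ell_n$, and the limiting factor $\ell$ is a tool for minimizing the expected delay. They bound $\ell$ from below, by $\rho/(1+\rho)$ in the Poisson case, and their computations give values somewhat above $\rho$. Here we treat $p_n$ and $\ell$ as the objectives. We ask how small they can be made, by which allocations, and at what price in delay.

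Let $p_n^*$ be the infimum of $p_n$ over all allocations. For every fixed renewal arrival process with positive inter-arrival times and rate $\rho<1$ we prove that
\[
p_n^*=\sigma^n e^{(C+o(1))\sqrt n}.
\]
The constant is explicit, and for Poisson arrivals it is
\begin{equation}\label{eq:CPoisson}
C=2\sqrt\rho\int_0^1\frac{\sqrt{-\log\max\{x,\rho\}}}{1-\rho x}\,dx .
\end{equation}
A system in which nobody waits or moves can therefore match the exponential rate of the pooled queue, and the cost of these restrictions is a number of extra servers of order $\sqrt n$. All allocations that attain the constant $C$ have the same limit shape. Their rates start at order $n^{-1/2}$ and decrease geometrically until the allocated capacity reaches $\rho$. They then fall faster, and the capacity is asymptotically exhausted after $t_*\sqrt n$ servers, for an explicit $t_*$. The remaining servers, which are nearly all of them, play the part of a waiting room.

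We obtain the corresponding asymptotics when the expected delay may not exceed $w$, for any $w=w_n\to\infty$. In the infinite system the smallest possible $\ell$ exceeds $\sigma$ by an explicit multiple of $1/w$, to leading order. For Poisson arrivals it is
\begin{equation}\label{eq:frontierPoisson}
\rho+\frac{\log^2(1-\rho^2)}{\rho\,w}+o(1/w),\qquad w\to\infty .
\end{equation}
Finally, we treat $\rho\ge1$ when the inter-arrival time has a finite squared coefficient of variation $c_a^2$. At $\rho=1$ the answer is $p_n^*\sim\frac12(1+c_a^2)(\log n)^2/n$.

The main difficulty is that the lower bounds must hold for every allocation, while $p_n$ is available only through a nonlinear recursion whose expansion has exponentially many terms. We show that this recursion is the martingale property of an auxiliary Markov chain. The effect of wasted capacity then becomes the gap in Jensen's inequality, and this gap can be computed to leading order for any non-increasing sequence of small rates.

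Minimizing loss under a capacity budget goes back to Tahara and Nishida \cite{TN}, who showed for the Markovian system that the optimal rates are unequal, and to Nath and Enns \cite{NE}, who showed that they should decrease along the order of entry. Entry orders for given rates are compared in \cite{Yao,SY}, and the optimality of using the fastest idle server is proved in \cite{DLR,Ross}. Capacity allocation with a profit objective is studied in \cite{HSY}, and the allocation of buffer slots to servers of given speeds in \cite{BC}. For identical servers there is a detailed asymptotic theory; see \cite{Jag,Newell}. Minimizing loss under a delay constraint is listed in \cite{HR} as a possible extension, but is not analysed there. To our knowledge, not even the exponential rate of $p_n^*$ has been determined before.

\paragraph{Paper outline:}
Section \ref{sec:model} gives the model and the constants. Section \ref{sec:overflow} develops the martingale representation and uses it to expand the overflow transforms. Section \ref{sec:slow} constructs good allocations, and Section \ref{sec:opt} proves the main results for $\rho<1$. The case $\rho\ge1$ is in Section \ref{sec:over}. Sections \ref{sec:app} and \ref{sec:disc} contain consequences and open questions.

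\section{Model}\label{sec:model}

Inter-arrival times are independent copies of a random variable $T_0>0$ with $\E T_0=1/\rho<\infty$ and Laplace--Stieltjes transform (LST) $L_0$. The law of $T_0$ is fixed throughout. Server $i$ is exponential with rate $\mu_i$, and an arrival takes the idle server of lowest index.

\begin{definition}
An allocation is a finite or infinite sequence $\mu_1\ge\mu_2\ge\dots>0$ whose sum is at most one. Its partial sums are $x_i:=\mu_1+\dots+\mu_i$, with $x_0:=0$.
\end{definition}

We use the following classical facts, which go back to Palm for identical servers; see \cite{TN,Yao} and \cite[Section 2]{HR}. The arrivals that find the first $i$ servers busy form a renewal process. If $T_i$ is its inter-event time, $L_i$ is the LST of $T_i$, and $p_i$ is the long-run fraction of such arrivals ($p_0:=1$), then
\begin{equation}\label{eq:palm}
L_i(s)=\frac{L_{i-1}(s+\mu_i)}{1-L_{i-1}(s)+L_{i-1}(s+\mu_i)},\qquad
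p_i=\prod_{j=1}^i\ell_j,\qquad \E T_i=\frac1{\rho p_i},
\end{equation}
where $\ell_j:=L_{j-1}(\mu_j)$. An arrival joins server $i$ with probability $q_i:=p_{i-1}-p_i$. The expected delay is $\E S:=\sum_iq_i/\mu_i$, so that lost customers contribute zero. Our objective functions are
\[
p_n^*(w):=\inf\{p_n:\ (\mu_1,\dots,\mu_n)\text{ is an allocation with }\E S\le w\},\qquad p_n^*:=p_n^*(\infty).
\]
The recursion in \eqref{eq:palm} is increasing in both values of $L_{i-1}$. Raising $\mu_1$ therefore lowers every $\ell_i$, and $p_n^*$ is unchanged if the rates are required to sum to exactly one.

It is convenient to work with $U_i:=1-L_i$. The recursion takes the two forms
\begin{align}
U_i(s)&=\frac{U_{i-1}(s)}{1-[U_{i-1}(s+\mu_i)-U_{i-1}(s)]},\label{eq:rec1}\\
U_i(s)&=(1-U_i(s))\,U_{i-1}(s)+U_i(s)\,U_{i-1}(s+\mu_i).\label{eq:rec2}
\end{align}

\begin{remark*}
The letters $c$ and $K$ denote positive constants that may change from line to line. Unless we say otherwise they depend only on the law of $T_0$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants.
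\end{remark*}

\begin{lemma}\label{lem:basic}
Every allocation has the following properties.
\begin{enumerate}[label=\alph*.]
\item $U_i$ is an increasing, strictly concave bijection from $[0,\infty)$ to $[0,1)$, with $U_i'(0)=1/(\rho p_i)$. Moreover $U_i\ge U_{i-1}$, and $U_0(s)\ge sU_0(1)$ for $s\le1$.
\item $y_i:=\rho q_i/\mu_i\le1$ for every $i$.
\item Let $p:=\inf_ip_i$. If $x_j<\rho(1-p)$ then $\rho\,\E S>j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a follows from $U_i(s)=1-\E e^{-sT_i}$ and \eqref{eq:rec1}. By concavity $q_i=p_{i-1}U_{i-1}(\mu_i)\le\mu_i/\rho$, which is part b. If $\rho\,\E S=\sum_iy_i\le j$, then part b and the ordering of the rates give $\rho(1-p)=\sum_i\mu_iy_i\le x_j$. This proves part c.
\end{proof}

For $x\in[0,1]$ and $s\ge0$ let $V(x,s)$ be the largest root in $[0,1)$ of
\begin{equation}\label{eq:V}
v=U_0(s+xv).
\end{equation}
When $\rho<1$ we define
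\begin{gather*}
\sigma:=1-V(1,0),\qquad g(x):=\log\frac{1-V(x,0)}{\sigma},\qquad g_0:=\log\frac1\sigma,\\
a:=-L_0'(1-\sigma),\qquad b:=L_0''(1-\sigma),\qquad \kappa:=\sqrt{\frac{b(1-\sigma)}{2(1-a)}} .
\end{gather*}
Thus $\sigma$ is the root in $(0,1)$ of $\sigma=L_0(1-\sigma)$. The tangent to $U_0$ at $1-\sigma$ gives
\begin{equation}\label{eq:tangent}
U_0(z)\le 1-\sigma+a\,(z-1+\sigma),\qquad z\ge0 .
\end{equation}
For Poisson arrivals $\sigma=a=\kappa^2=\rho$ and $g(x)=-\log\max\{x,\rho\}$.

\begin{lemma}\label{lem:V}
${}$
\begin{enumerate}[label=\alph*.]
\item For $v\in[0,1]$ we have $v\le U_0(s+xv)$ if and only if $v\le V(x,s)$. The function $V$ is continuous and non-decreasing in both variables, and $V(x,0)=0$ if and only if $x\le\rho$.
\item If $\rho<1$ then $0<a<1$, and $V(x,s)-V(x,0)\le Ks$ for $x\ge(1+\rho)/2$.
\item If $\rho<1$ then $g$ is continuous and non-increasing, $g=g_0$ on $[0,\rho]$, $g(1)=0$, and $g(x)\ge c(1-x)$.
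\end{enumerate}
\end{lemma}
\begin{proof}
${}$
\begin{enumerate}[label=\alph*.]
\item The function $f(v):=U_0(s+xv)-v$ is concave, strictly so if $x>0$, and $f(0)\ge0>f(1)$. Hence $f>0$ on $(0,V)$ and $f<0$ on $(V,1]$. This gives the equivalence and the monotonicity. A limit of roots is a root, and a strict inequality $f(v)>0$ survives a small change of $(x,s)$, so $V$ is continuous. For $s=0$ we have $f(0)=0$ and $f'(0)=x/\rho-1$, which gives the last claim.
\item Let $x>\rho$ and $v=V(x,0)>0$. Strict concavity gives $xU_0'(xv)<1$, and $x=1$ yields $a<1$. By continuity $xU_0'(xv)\le1-c$ for $x\in[(1+\rho)/2,1]$. The tangent to $U_0$ at $xv$ then gives $V(x,s)-v\le s/\rho+(1-c)(V(x,s)-v)$.
\item Only the last claim needs proof. Put $v=V(x,0)$ and $z=xv$ in \eqref{eq:tangent} to get $(1-a)(1-v-\sigma)\ge a(1-x)v$. This proves the claim if $v\ge(1-\sigma)/2$. Otherwise $g(x)\ge\log\frac{1+\sigma}{2\sigma}>0$.\qedhere
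\end{enumerate}
\end{proof}

\section{Overflow transforms}\label{sec:overflow}

Equation \eqref{eq:rec2} expresses $U_i(s)$ as an average of two values of $U_{i-1}$, with $U_i(s)$ itself as the weight. This suggests a chain that runs backwards through the servers. Fix an allocation, an index $m\ge0$ and $s>0$. Start from $Z_m:=s$. For $i=m,\dots,1$ draw $\xi_i\in\{0,1\}$, equal to one with probability $U_i(Z_i)$ given the earlier draws, and put $Z_{i-1}:=Z_i+\mu_i\xi_i$. Let $\F_i$ be the $\sigma$-field generated by $\xi_m,\dots,\xi_{i+1}$, and define
\begin{gather*}
M_i:=U_i(Z_i),\qquad \eta_i:=\xi_i-M_i,\\
\Delta_i:=U_{i-1}(Z_i+\mu_i)-U_{i-1}(Z_i),\qquad D_i:=\mu_i+x_{i-1}\Delta_i .
\end{gather*}
The variables $\Delta_i\ge0$ and $D_i$ are $\F_i$-measurable, and $\E(\eta_i|\F_i)=0$. Consequently, the terms of any sum $\sum_i\alpha_i\eta_i$ with $\F_i$-measurable coefficients $\alpha_i$ are orthogonal.

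\begin{proposition}\label{prop:mart}
Let $u:=U_m(s)$.
\begin{enumerate}[label=\alph*.]
\item The sequence $M_m=u,M_{m-1},\dots,M_0$ is a martingale, and
\begin{equation}\label{eq:decomp}
U_0(Z_0)=u+\sum_{i=1}^m\Delta_i\eta_i,\qquad Z_0=s+x_mu+\sum_{i=1}^mD_i\eta_i .
\end{equation}
\item The gap $G_m(s):=U_0(s+x_mu)-u$ equals $U_0(\E Z_0)-\E U_0(Z_0)$, and
\[
0\le G_m(s)\le V(x_m,s)-U_m(s).
\]
\item If $s+x_m\le2$ then $G_m(s)\ge\frac12L_0''(2)\Var Z_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By definition $M_{i-1}=U_{i-1}(Z_i)+\Delta_i\xi_i$, and by \eqref{eq:rec2}, $M_i=U_{i-1}(Z_i)+\Delta_iM_i$. Hence $M_{i-1}-M_i=\Delta_i\eta_i$, which gives the martingale property and the first identity. It also gives $\xi_j=u+\eta_j+\sum_{i>j}\Delta_i\eta_i$. Substituting this in $Z_0=s+\sum_j\mu_j\xi_j$ yields the second identity.

Taking expectations in \eqref{eq:decomp} gives the formula for $G_m(s)$, and Jensen's inequality shows that it is non-negative. Lemma \ref{lem:V}a then gives $u\le V(x_m,s)$, and so $U_0(s+x_mu)\le V(x_m,s)$ by \eqref{eq:V}. Part c follows from Taylor's formula at $\E Z_0$, since $0<Z_0\le2$ and $-U_0''\ge L_0''(2)$ on $(0,2]$.
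\end{proof}

\begin{remark*}
Written for $1-V$, equation \eqref{eq:V} is the Kendall--Tak\'acs equation for the busy period of an M/G/1 queue \cite{Tak}, whose customers here are the idle servers. Its solution satisfies Burgers' equation $\partial_xV=V\partial_sV$ for $s>0$, and \eqref{eq:rec2} is an upwind difference scheme for that equation with steps $\mu_i$. The chain $Z_i$ is a random characteristic of the scheme, in the spirit of the stochastic Lagrangian formulas of Constantin and Iyer \cite{CI}.
\end{remark*}

The first consequence is a lower bound on $\ell_i$ that needs no asymptotics.

\begin{lemma}\label{lem:apriori}
If $\rho<1$ then, for every allocation and every $i$,
\[
\log\frac{\ell_i}{\sigma}\ge c\Big(1-x_{i-1}+\sum_{j<i}\mu_j^2\Big)-K\mu_i .
\]
\end{lemma}
\begin{proof}
Denote the expression in parentheses by $\delta$, and note that $\delta\le1$. Run the chain with $m=i-1$ and $s=\mu_i$, so that $u=1-\ell_i$. As $Z_0\le1$, the martingale is bounded by $U_0(1)$. Hence $\ell_i\ge L_0(1)$ and $\E\eta_j^2=\E[M_j(1-M_j)]\ge L_0(1)u$. Since $D_j\ge\mu_j$, parts a and c of Proposition \ref{prop:mart} give $G_m(s)\ge cu\sum_{j<i}\mu_j^2$. Now \eqref{eq:tangent} at $z=s+x_mu$ yields
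\[
(1-a)(\ell_i-\sigma)\ge G_m(s)+a(1-x_m)u-a\mu_i\ge cu\delta-\mu_i .
\]
If $u\ge(1-\sigma)/2$ we conclude that $\ell_i-\sigma\ge c\delta-K\mu_i$. The same holds in the opposite case, because then $\ell_i-\sigma>(1-\sigma)/2$. Finally, $\log(\ell_i/\sigma)=(\ell_i-\sigma)/\theta$ for some $\theta\in[L_0(1),1]$.
\end{proof}

Next we show that the bound $U_m(s)\le V(x_m,s)$ is nearly attained when the rates are small. Some lower limit on $s$ is necessary, since $U_m(0)=0$ whereas $V(x,0)>0$ for $x>\rho$.

\begin{lemma}\label{lem:fluid}
For every $\epsilon>0$ there is $\delta>0$ such that every allocation with $\mu_1\le\delta$ satisfies
\[
0\le V(x_m,s)-U_m(s)\le\epsilon\qquad\text{for all $m$ and all }s\in[\mu_1^4,2].
\]
\end{lemma}
\begin{proof}
Put $h:=\mu_1$ and $t:=h^{1/5}$.

\textbf{Step 1: $s\ge t$.} Concavity gives $\Delta_i\le\mu_i/Z_i\le\mu_i/t$. Hence $D_i\le2\mu_i/t$ and $\Var Z_0\le4h/t^2$. Since $U_0'\le1/\rho$, it follows that $G_m(s)\le2\sqrt h/(\rho t)$. Write $V=V(x_m,s)$ and $u=U_m(s)$. The concave function $f(v)=U_0(s+x_mv)-v$ has $f(0)=U_0(s)$ and $f(V)=0$. Therefore $G_m(s)=f(u)\ge(V-u)U_0(s)\ge(V-u)tU_0(1)$, and so $V-u\le Kh^{1/10}$.

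\textbf{Step 2: $h^4\le s<t$.} Choose $\gamma\in(0,1)$ such that $V$ changes by at most $\epsilon/4$ on $[0,1]\times[0,2]$ when each variable changes by at most $\gamma$. Let $h$ be so small that $2t\le\gamma$ and the error in Step 1 is at most $\epsilon/4$.

Suppose that $U_m(s)<V(x_m,s)-\epsilon$. Then $x_m>\gamma$, because $V(0,0)=0$. For each $i\le m$ with $x_{i-1}\ge x_m-\gamma$, Step 1 gives
\[
U_{i-1}(s+t)\ge V(x_m,s)-\epsilon/2\ge U_m(s)+\epsilon/2\ge U_{i-1}(s)+\epsilon/2 .
\]
As $\mu_i\le t$, concavity implies $U_{i-1}(s+\mu_i)-U_{i-1}(s)\ge\epsilon\mu_i/(2t)$. By \eqref{eq:rec1} we get $U_i(s)\ge e^{\epsilon\mu_i/(2t)}U_{i-1}(s)$. The rates of these servers sum to at least $\gamma-h\ge\gamma/2$, so
\[
1>U_m(s)\ge h^4U_0(1)\exp\{\epsilon\gamma h^{-1/5}/4\}.
\]
This is false for small $h$.
\end{proof}

The next proposition is the key estimate. It measures the cost of using servers of positive size by the quadratic expression
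\[
Q_m:=\sum_{i=1}^m\frac{\mu_i^2}{(1-ax_{i-1})^2}.
\]

\begin{proposition}\label{prop:second}
Let $\rho<1$. For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, whenever $m\ge1$, $\mu_1\le\delta$, $1-x_m\le\delta$ and $\mu_1^4\le s\le\delta$,
\[
(1-\epsilon)\kappa^2Q_m-Ks\ \le\ \log\frac{L_m(s)}{\sigma}\ \le\ (1+\epsilon)\kappa^2Q_m+K(1-x_m).
\]
\end{proposition}
\begin{proof}
It suffices to argue along an arbitrary sequence of allocations, indices $m$ and points $s\ge\mu_1^4$ for which $\mu_1\to0$, $x_m\to1$ and $s\to0$. Put $u:=U_m(s)$, $z:=\E Z_0=s+x_mu$ and $Y:=Z_0-z=\sum_iD_i\eta_i$. By Lemma \ref{lem:fluid}, both $u$ and $z$ tend to $1-\sigma$.

\textbf{Step 1: the fourth moment.} Given $\F_i$, the rest of the chain is the chain started from index $i$ at the point $Z_i$, where $Z_i\ge s$ and $Z_i+x_i\le2$. Parts b and c of Proposition \ref{prop:mart} therefore give
\[
\E\Big(\sum_{j\le i}D_j^2\eta_j^2\,\Big|\,\F_i\Big)=\Var(Z_0|\F_i)\le K\,[V(x_i,Z_i)-U_i(Z_i)] .
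\]
By Lemma \ref{lem:fluid} this tends to zero, uniformly in $i$ and in the outcome of the draws. The same lemma and the uniform continuity of $V$ show that $\Delta_i$, and hence $D_i$, tends to zero uniformly. Let $\omega\to0$ be a deterministic bound on all the variables $\Var(Z_0|\F_i)$ and $D_i^2$. In particular $\E Y^2\le\omega$. As in the energy inequality for martingales of bounded mean oscillation \cite{Garsia}, we expand the square:
\[
\E\Big(\sum_iD_i^2\eta_i^2\Big)^2=\sum_i\E D_i^4\eta_i^4+2\sum_i\E\big[D_i^2\eta_i^2\Var(Z_0|\F_{i-1})\big]\le3\omega\,\E Y^2 .
\]
Burkholder's inequality \cite{Burk} states that martingale differences $d_i$ satisfy $\E(\sum d_i)^4\le K\,\E(\sum d_i^2)^2$ with an absolute constant. Hence $\E Y^4=o(\E Y^2)$, and by the Cauchy--Schwarz inequality also $\E|Y|^3=o(\E Y^2)$.

\textbf{Step 2: the gap.} Let $\tilde a:=U_0'(z)\to a$ and $R:=U_0(z)+\tilde aY-U_0(Z_0)$. Then
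\[
|R-\tfrac12L_0''(z)Y^2|\le K|Y|^3 .
\]
For $|Y|\le z/2$ this is Taylor's formula. For $|Y|>z/2$ it holds because the left side is bounded and $z$ is bounded away from zero. Since $|Y|\le2$, we also have $|R|\le KY^2$. Step 1 now gives
\begin{equation}\label{eq:gap}
G_m(s)=\E R\sim\frac b2\,\E Y^2,\qquad \E R^2=o(\E Y^2).
\end{equation}

\textbf{Step 3: the variance.} By \eqref{eq:decomp}, $R-\E R=\sum_i(\tilde aD_i-\Delta_i)\eta_i$. The deterministic numbers $e_i:=\mu_i/(1-\tilde ax_{i-1})$ satisfy
\[
(1-\tilde ax_{i-1})(e_i-D_i)=x_{i-1}(\tilde aD_i-\Delta_i).
\]
By orthogonality and \eqref{eq:gap},
\[
\E\Big(\sum_ie_i\eta_i-Y\Big)^2\le\frac{\Var R}{(1-\tilde a)^2}=o(\E Y^2).
\]
Thus $\E Y^2\sim\sum_ie_i^2\,\E\eta_i^2$. Here $\E\eta_i^2=u(1-u)-\Var M_i$, and $\Var M_i\le\Var M_0\le\rho^{-2}\E Y^2\to0$. It follows that $\E Y^2\sim\sigma(1-\sigma)Q_m$, and so
\begin{equation}\label{eq:gap2}
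G_m(s)\sim\tfrac12b\sigma(1-\sigma)Q_m=(1-a)\sigma\kappa^2Q_m .
\end{equation}

\textbf{Step 4: solving for $u$.} Since $u-z=(1-x_m)u-s$ and $0\le U_0'\le1/\rho$,
\[
G_m(s)-s/\rho\le U_0(u)-u\le G_m(s)+(1-x_m)/\rho .
\]
The function $U_0(v)-v$ vanishes at $1-\sigma$ with slope $a-1$. Hence
\[
U_0(u)-u=(1+o(1))(1-a)\,\sigma\log\frac{L_m(s)}\sigma .
\]
Together with \eqref{eq:gap2} this proves the claim, with $K=2/(\rho\sigma(1-a))$.
\end{proof}

\section{Slowly decreasing service-rate sequences}\label{sec:slow}

In this section and the next $\rho<1$. We construct infinite allocations in which the rate of a server is about $\psi(x)/k$ when a capacity $x$ has already been allocated. A capacity $k^{-2}$ is kept for an infinite tail of very slow servers. The point is that this small reserve is enough to keep $\ell_i$ close to $\sigma$ throughout the tail. Constants in this section may depend on $\psi$.

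\begin{proposition}\label{prop:constr}
Let $\psi:[0,1]\to(0,\infty)$ be continuous and non-increasing. For every large integer $k$ there are an infinite allocation with sum one and an index $m\asymp k$ such that, as $k\to\infty$,
\begin{enumerate}[label=\alph*.]
\item $\displaystyle\sum_{i\le m}\log\frac{\ell_i}\sigma=k\int_0^1\frac{g(x)}{\psi(x)}\,dx+o(k)$,
\item $\displaystyle\sup_{i>m}\log\frac{\ell_i}\sigma\le\frac{\kappa^2}k\int_0^1\frac{\psi(x)}{(1-ax)^2}\,dx+o(1/k)$,
\item $\displaystyle\rho\,\E S\le k\int_0^\rho\frac{dx}{\psi(x)}+o(k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Lambda(x):=\int_0^xdy/\psi(y)$ and $m:=\lceil k\Lambda(1)\rceil$. Define the first $m$ rates by
\[
x_i:=(1-k^{-2})\,\Lambda^{-1}\big(i\Lambda(1)/m\big),\qquad 0\le i\le m .
\]
They are non-increasing because $\Lambda^{-1}$ is concave, and $\mu_i\sim\psi(x_{i-1})/k$ uniformly in $i\le m$. Follow them by blocks $j=0,1,2,\dots$, where block $j$ consists of $2^jk$ servers of rate $\nu_j:=\frac124^{-j}k^{-3}$. The blocks have total rate $k^{-2}$, so for large $k$ this is an allocation with sum one.
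\begin{enumerate}[label=\alph*.]
\item Lemma \ref{lem:fluid} and the continuity of $V$ give $\log(\ell_i/\sigma)=g(x_{i-1})+o(1)$ uniformly in $i\le m$. Since $k\mu_i/\psi(x_{i-1})\to1$ uniformly, the claim follows by convergence of Riemann sums.

\item Let $m_j$ be the last index before block $j$, so that $m_0=m$, and put $v_j:=U_{m_j}(\nu_j)$. For large $k$ we have $\nu_0\ge\mu_1^4$. By Proposition \ref{prop:second} and another Riemann sum,
\begin{equation}\label{eq:v0}
\log\frac{1-v_0}{\sigma}=\frac{\kappa^2}k\int_0^1\frac{\psi(x)}{(1-ax)^2}\,dx+o(1/k).
\end{equation}
If $i$ is in block $j$ then $\ell_i\le1-v_j$ by Lemma \ref{lem:basic}a. For such $i$ and any $s>0$, \eqref{eq:rec1} gives
\[
\frac1{U_i(s)}=1+\frac{L_{i-1}(s+\nu_j)}{U_{i-1}(s)}\le1+\frac{1-v_j}{U_{i-1}(s)} .
\]
Iterating through the block with $s=\nu_{j+1}$ we obtain
\[
\frac1{v_{j+1}}\le\frac1{v_j}+\frac{(1-v_j)^{2^jk}}{\nu_{j+1}U_0(1)} .
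\]
Put
\[
\epsilon_k:=\sum_{j\ge0}\frac{((1+\sigma)/2)^{2^jk}}{\nu_{j+1}U_0(1)}=O(e^{-ck}).
\]
For large $k$ we have $1/v_0+\epsilon_k\le2/(1-\sigma)$, because $v_0\to1-\sigma$. Induction on $j$ then gives $1/v_j\le1/v_0+\epsilon_k$ for all $j$. Hence $\ell_i\le1-v_0+\epsilon_k$ for all $i>m$, and \eqref{eq:v0} gives the claim.

\item Fix $\epsilon>0$ with $\rho+2\epsilon<1$, and allow constants to depend on $\epsilon$. Let $i_1$ and $i_2$ be the first indices at which $x_i$ exceeds $\rho+\epsilon$ and $\rho+2\epsilon$. Then $i_1\sim k\Lambda(\rho+\epsilon)$ and $i_2\sim k\Lambda(\rho+2\epsilon)$. By Lemma \ref{lem:fluid} and part b, $\ell_i\le1-c$ for all $i\ge i_1$. Hence $p_{i-1}\le e^{-ci}$ for $i\ge i_2$. For these indices $1/\mu_i\le Ki^3$, since $i\ge ck$ and, in block $j$, $i\ge c2^jk$. Using Lemma \ref{lem:basic}b for $i<i_2$ we get
\[
\rho\,\E S\le i_2+K\sum_{i\ge i_2}i^3e^{-ci}=k\Lambda(\rho+2\epsilon)+o(k).
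\]
The allocation does not depend on $\epsilon$, so we may let $\epsilon\downarrow0$.\qedhere
\end{enumerate}
\end{proof}

\section{Optimal allocation}\label{sec:opt}

Proposition \ref{prop:constr} shows two competing costs in $\log(p_n/\sigma^n)$. Spreading the capacity over about $k$ servers costs order $k$ in the first factors of $p_n$, and order $1/k$ in each later factor. We now show that no allocation escapes this trade-off. Let
\begin{gather*}
A:=\kappa\int_0^\rho\frac{dx}{1-ax}=\frac\kappa a\log\frac1{1-a\rho},\qquad
B:=\kappa\int_\rho^1\frac{\sqrt{g(x)}}{1-ax}\,dx,\\
C:=2\big(A\sqrt{g_0}+B\big)=2\kappa\int_0^1\frac{\sqrt{g(x)}}{1-ax}\,dx .
\end{gather*}
For Poisson arrivals the last formula is \eqref{eq:CPoisson}.

\begin{theorem}\label{thm:main}
Let $\rho<1$. As $n\to\infty$,
\begin{equation}\label{eq:main}
\log p_n^*=n\log\sigma+C\sqrt n+o(\sqrt n).
\end{equation}
More generally, let $w_n\in(0,\infty]$ tend to infinity and put $k_n:=\min\{\rho w_n,\,A\sqrt{n/g_0}\}$. Then
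\begin{equation}\label{eq:mainw}
\log\frac{p_n^*(w_n)}{\sigma^n}\sim F_n:=g_0k_n+\frac{A^2n}{k_n}+2B\sqrt n .
\end{equation}
\end{theorem}
\begin{proof}
Formula \eqref{eq:main} is the case $w_n=\infty$ of \eqref{eq:mainw}. Note that $F_n\asymp n/k_n$, so $c\sqrt n\le F_n=o(n)$. For an allocation with $n$ servers write $H_n:=\log(p_n/\sigma^n)$.

\textbf{Step 1: upper bound.} By passing to subsequences we may assume that $k_n/\sqrt n\to\tau\in[0,A/\sqrt{g_0}]$. Define
\begin{equation}\label{eq:psitau}
\psi_\tau(x):=\frac{1-ax}{\kappa}\times
\begin{cases}A,&x\le\rho,\\ \tau\sqrt{g(x)},&x>\rho.\end{cases}
\end{equation}
This function is non-increasing, it is continuous except possibly at $\rho$, and $\int_0^\rho dx/\psi_\tau=1$. Given $\epsilon>0$, choose a continuous non-increasing $\psi\ge\psi_\tau+\epsilon$ with $\int_0^1(\psi-\psi_\tau)\,dx\le2\epsilon$. Apply Proposition \ref{prop:constr} with $k=\lfloor k_n\rfloor$ and keep the first $n$ servers. Since $\int_0^\rho dx/\psi<1$, part c gives $\E S\le w_n$ for large $n$. Parts a and b give
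\[
H_n\le g_0k+k\int_\rho^1\frac{g}{\psi}\,dx+\frac nk\,(A^2+\tau B+K\epsilon)+o(F_n),
\]
with $K$ independent of $\psi$. If $\tau>0$, the integral term is at most $kB/\tau\sim B\sqrt n$, and $n\tau B/k\sim B\sqrt n$. If $\tau=0$, the integral term is $O(k)=o(F_n)$. In both cases $H_n\le(1+K\epsilon+o(1))F_n$, and $\epsilon$ is arbitrary.

\textbf{Step 2: a lower bound on $H_n$.} Consider any sequence of allocations with $n$ servers and $H_n\le2F_n$. Summing Lemma \ref{lem:apriori} over $i\le n$ gives
\begin{equation}\label{eq:tight}
\sum_{i\le n}(1-x_{i-1})+(n-1)\mu_1^2=O(F_n).
\end{equation}
Hence $\mu_1\to0$. With $m:=\lceil\sqrt{nF_n}\,\rceil=o(n)$ we also have $1-x_m=O(F_n/m)\to0$.

For $i>m$ we have $\ell_i\ge L_{i-1}(s)$ with $s=\max\{\mu_i,\mu_1^4\}$. Apply Proposition \ref{prop:second}, and note that $Q_{i-1}\ge Q_m\ge\mu_1^2$. Uniformly in $i>m$ we obtain
\begin{equation}\label{eq:late}
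\log\frac{\ell_i}\sigma\ge(1-o(1))\kappa^2Q_m-K\mu_i .
\end{equation}
For $i\le m$, Proposition \ref{prop:mart}b gives $\ell_i\ge1-V(x_{i-1},\mu_i)\ge L_0(1)$, and therefore
\[
\log\frac{\ell_i}\sigma\ge g(x_{i-1})-K\,[V(x_{i-1},\mu_i)-V(x_{i-1},0)] .
\]
By \eqref{eq:tight} only $O(F_n)$ indices have $x_{i-1}<(1+\rho)/2$, and for these the bracket is uniformly $o(1)$. For the other indices the brackets sum to $O(1)$, by Lemma \ref{lem:V}b. Adding all the bounds shows first that $nQ_m=O(F_n)$, and then that
\begin{equation}\label{eq:lower}
H_n\ge\sum_{i\le m}\Big[g(x_{i-1})+\frac{n\kappa^2\mu_i^2}{(1-ax_{i-1})^2}\Big]-o(F_n).
\end{equation}

\textbf{Step 3: minimization.} Suppose in addition that $\E S\le w_n$. Since $H_n\le2F_n=o(n)$, we have $p_n\to0$. Let $r$ be the first index with $x_r\ge\rho(1-p_n)$. For large $n$ we have $r\le m$, and $x_r\to\rho$. Lemma \ref{lem:basic}c gives $r\le\rho w_n+1$. For $i\le r$ we have $g(x_{i-1})=g_0$, and the Cauchy--Schwarz inequality gives
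\begin{equation}\label{eq:CS}
\kappa^2Q_r\ge\frac1r\Big(\kappa\sum_{i\le r}\frac{\mu_i}{1-ax_{i-1}}\Big)^2=\frac{A^2+o(1)}r .
\end{equation}
For $r<i\le m$, the $i$th term of \eqref{eq:lower} is at least $2\sqrt n\,\kappa\mu_i\sqrt{g(x_{i-1})}/(1-ax_{i-1})$. These bounds form a Riemann sum equal to $(2B+o(1))\sqrt n$. Thus
\[
H_n\ge(1-o(1))\Big(g_0r+\frac{A^2n}r+2B\sqrt n\Big)-o(F_n).
\]
The minimum of $g_0r+A^2n/r$ over $0<r\le\rho w_n+1$ is attained at $\min\{\rho w_n+1,A\sqrt{n/g_0}\}\sim k_n$. Hence $H_n\ge(1-o(1))F_n$. Allocations with $H_n>2F_n$ satisfy this bound trivially.
\end{proof}

\subsection{The limit shape}

The same inequality identifies the optimal rates. Put
\[
\psi_*(x):=\frac{(1-ax)\sqrt{g(x)}}{\kappa},\qquad t_*:=\int_0^1\frac{dx}{\psi_*(x)} .
\]
By Lemma \ref{lem:V}c, $t_*$ is finite. Define $X(t)$ by $\int_0^{X(t)}dx/\psi_*(x)=t$ for $t\le t_*$, and $X(t):=1$ for $t>t_*$. As $\psi_*(1)=0$, the function $X$ is continuously differentiable and $X'=\psi_*(X)$ on $[0,\infty)$.

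\begin{theorem}\label{thm:shape}
Let $\rho<1$, and consider allocations with $n$ servers such that $\log p_n=\log p_n^*+o(\sqrt n)$. Then, for every $t>0$,
\[
x_{\lceil t\sqrt n\rceil}\to X(t),\qquad \sqrt n\,\mu_{\lceil t\sqrt n\rceil}\to X'(t).
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:lower} applies with $F_n=C\sqrt n$ and $m\asymp n^{3/4}$. Completing the square in each term turns it into
\[
H_n\ge C\sqrt n+\sum_{i\le m}\frac{\kappa^2}{(1-ax_{i-1})^2}\big(\sqrt n\,\mu_i-\psi_*(x_{i-1})\big)^2-o(\sqrt n).
\]
The sum is therefore $o(\sqrt n)$. Let $X_n$ be the piecewise linear function with $X_n(i/\sqrt n)=x_i$. Since $\mu_1\to0$ and $\psi_*$ is uniformly continuous, $\int_0^t(X_n'-\psi_*(X_n))^2\to0$ for each $t$. Because $\psi_*$ is non-increasing,
\[
\frac d{dt}|X_n-X|\le|X_n'-\psi_*(X_n)|\quad\text{almost everywhere}.
\]
Hence $X_n\to X$ uniformly on bounded intervals, which is the first claim. The functions $X_n$ are concave and $X$ is differentiable, so the left derivatives converge at every $t>0$. This is the second claim.
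\end{proof}

As long as $X(t)\le\rho$, the differential equation is linear and gives
\[
X'(t)=\frac{\sqrt{g_0}}{\kappa}\,e^{-at\sqrt{g_0}/\kappa}.
\]
The servers that cover the offered load thus have asymptotically geometric rates. On the other hand $X'(t)=0$ for $t\ge t_*$, so allocations that are geometric throughout cannot attain the constant $C$.

\subsection{Infinitely many servers}

For an infinite allocation put $\ell:=\limsup_i\ell_i$. This is the constant $\ell$ of \cite{HR} whenever the sequence converges. Let $\ell^*(w)$ be the infimum of $\ell$ over infinite allocations with $\E S\le w$.

\begin{theorem}\label{thm:inf}
Let $\rho<1$. Every infinite allocation has $\liminf_i\ell_i>\sigma$, and
\[
\ell^*(w)=\sigma+\frac{\sigma A^2}{\rho\,w}+o(1/w),\qquad w\to\infty .
\]
The same formula holds if $\ell$ is defined with $\liminf$.
\end{theorem}
\begin{proof}
Let $x_\infty:=\sum_i\mu_i$. Lemma \ref{lem:apriori} gives
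\begin{equation}\label{eq:infap}
\liminf_i\log\frac{\ell_i}\sigma\ge c\,(1-x_\infty+\mu_1^2)>0 ,
\end{equation}
which is the first claim.

For the upper bound take $\tau=0$ in \eqref{eq:psitau}, choose $\psi$ as we did there, and apply Proposition \ref{prop:constr} with $k=\lfloor\rho w\rfloor$. For large $w$ the allocation has $\E S\le w$ and $\log(\ell/\sigma)\le(A^2+K\epsilon+o(1))/(\rho w)$.

For the lower bound it suffices to consider allocations with $\E S\le w$ and $\liminf_i\ell_i\le\sigma+O(1/w)$. For large $w$ they satisfy $\inf_ip_i=0$. By \eqref{eq:infap}, $\mu_1\to0$ and $x_\infty\to1$ as $w\to\infty$. Let $r$ be the first index with $x_r\ge\rho$, so that $r\le\rho w+1$ by Lemma \ref{lem:basic}c. Apply Proposition \ref{prop:second} as in \eqref{eq:late}, let $i\to\infty$, and use \eqref{eq:CS}:
\[
\liminf_i\log\frac{\ell_i}\sigma\ge(1-o(1))\kappa^2Q_r\ge\frac{A^2-o(1)}{\rho w+1}.\qedhere
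\]
\end{proof}

For Poisson arrivals this is \eqref{eq:frontierPoisson}. In particular, the value $\rho$ seen in the computations of \cite{HR} is the exact infimum of $\ell$ over all allocations, and no allocation attains it.

\section{Critical load and overload}\label{sec:over}

When $\rho\ge1$, at least a fraction $1-1/\rho$ of the customers is lost, and we ask how small the excess can be. Here it is easier to work with the inverse functions. Put
\[
\Phi_i:=U_i^{-1},\qquad \Psi_i(u):=\Phi_i(u)-\rho p_iu,\qquad u_i:=1-\ell_i .
\]
By Lemma \ref{lem:basic}a, $\Psi_i$ is continuous and increases strictly from $0$ to $\infty$ on $[0,1)$. Since $\mu_i=\Phi_{i-1}(u_i)=\rho q_i+\Psi_{i-1}(u_i)$, the unused capacity of the first $m$ servers is
\begin{equation}\label{eq:waste}
W_m:=x_m-\rho(1-p_m)=\sum_{i\le m}\Psi_{i-1}(u_i).
\end{equation}
This identity and the next lemma hold for any positive rates, whatever their sum.

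\begin{lemma}\label{lem:Psi}
For all $i\ge0$ and $u\in(0,1)$,
\begin{enumerate}[label=\alph*.]
\item $\Psi_0(u)-W_iu\le\Psi_i(u)\le\Psi_0(u)$,
\item $\Psi_i(u)/\Phi_i(u)^2$ is non-increasing in $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=\Phi_i(u)$.
\begin{enumerate}[label=\alph*.]
\item By \eqref{eq:decomp} and Jensen's inequality, $\Phi_0(u)\le s+x_iu$. This is the lower bound.

For the upper bound we show that $\Psi_i\le\Psi_{i-1}$. Write $\theta=\rho p_{i-1}$ and $\Delta=U_{i-1}(s+\mu_i)-U_{i-1}(s)$. Let $\hat T$ have the size-biased law of $T_{i-1}$, and let $f(t)=(1-e^{-\mu_it})/t$. Both $f(t)$ and $e^{-st}$ decrease in $t$, so Chebyshev's association inequality gives
\[
\theta\Delta=\E\big[f(\hat T)e^{-s\hat T}\big]\ge\E f(\hat T)\,\E e^{-s\hat T}=\theta u_i\cdot\theta U_{i-1}'(s).
\]
That is, $\rho q_iU_{i-1}'(s)\le\Delta$. By concavity and \eqref{eq:rec2},
\[
U_{i-1}(s+\rho q_iu)\le U_{i-1}(s)+u\Delta=u .
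\]
Hence $\Phi_i(u)+\rho q_iu\le\Phi_{i-1}(u)$, as required.
\item The ratio equals
\[
\frac{s-\rho p_iU_i(s)}{s^2}=\rho p_i\,\E\int_0^{T_i}(T_i-t)e^{-st}\,dt,
\]
which decreases in $s$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:over}
Suppose that $\E T_0^2<\infty$, and let $\beta:=\frac12\rho^2\E T_0^2=\frac12(1+c_a^2)$.
\begin{enumerate}[label=\alph*.]
\item If $\rho=1$ then $p_n^*\sim\beta(\log n)^2/n$.
\item If $\rho>1$ then $p_n^*-(1-1/\rho)\sim\beta\log^2(1-1/\rho)/n$.
\end{enumerate}
In both cases these asymptotics are attained by allocations with $\ell_1=\dots=\ell_n$.
\end{theorem}
\begin{proof}
Inverting $U_0(s)=s/\rho-\frac12s^2\E T_0^2+o(s^2)$ shows that $\Psi_0(u)\sim\rho\beta u^2$ as $u\downarrow0$.

\textbf{Step 1: upper bound.} Let $u$ be the unique root in $(0,1)$ of
\[
\rho\big(1-(1-u)^n\big)+n\Psi_0(u)=1,
\]
and define recursively $\mu_i:=\Phi_{i-1}(u)$. These rates are non-increasing because $U_i\ge U_{i-1}$. Their sum is at most one by \eqref{eq:waste} and Lemma \ref{lem:Psi}a. Every $\ell_i$ equals $1-u$, so $p_n=(1-u)^n$. Since $n\Psi_0(u)\le1$, we have $u\to0$ and $u\sim-(\log p_n)/n$. The equation for $u$ becomes
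\[
p_n-(1-1/\rho)=\frac{n\Psi_0(u)}\rho\sim\frac{\beta\log^2p_n}n .
\]
If $\rho>1$ then $p_n\ge1-1/\rho$, so the right side is $O(1/n)$ and $p_n\to1-1/\rho$. If $\rho=1$ the relation forces $p_n\to0$, and taking logarithms gives $-\log p_n\sim\log n$. In both cases $p_n$ has the stated asymptotics.

\textbf{Step 2: lower bound.} Consider allocations whose blocking probability is at most that of Step 1. Put $W:=1-\rho(1-p_n)$. Then $W\to0$ and $W_i\le W$ for all $i\le n$. By Lemma \ref{lem:Psi}a and \eqref{eq:waste} we have $\Psi_0(u_i)\le2W$, so $\max_iu_i\to0$.

Fix a large number $J$ and let $v:=JW$. Let $m$ be the largest index $i\le n$ with $\rho p_{i-1}\ge J^2W$, and take $i\le m$. If $u_i\ge v$, Lemma \ref{lem:Psi}a gives
\[
\frac{\Psi_{i-1}(u_i)}{u_i^2}\ge\frac{\Psi_0(u_i)}{u_i^2}-\frac1J .
\]
If $u_i<v$, we use Lemma \ref{lem:Psi}b together with $\Phi_{i-1}(u_i)\ge\rho p_{i-1}u_i$, and then Lemma \ref{lem:Psi}a together with $\rho p_{i-1}\ge Jv$:
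\[
\frac{\Psi_{i-1}(u_i)}{u_i^2}\ge\frac{(\rho p_{i-1})^2\,\Psi_{i-1}(v)}{(\rho p_{i-1}v+\Psi_{i-1}(v))^2}
\ge\frac{\Psi_0(v)/v^2-1/J}{\big(1+\Psi_0(v)/(Jv^2)\big)^2}.
\]
In either case $\Psi_{i-1}(u_i)\ge(\rho\beta-K/J-o(1))\log^2\ell_i$, uniformly in $i\le m$. By \eqref{eq:waste} and the Cauchy--Schwarz inequality,
\[
W\ge(\rho\beta-K/J-o(1))\,\frac{\log^2p_m}n .
\]
If $\rho>1$ then $\rho p_i\ge\rho-1$ for all $i$, so $m=n$ for large $n$, and $p_m\to1-1/\rho$. If $\rho=1$ then $W=p_n$ and $p_m\le J^2p_n=O((\log n)^2/n)$, so $-\log p_m\ge(1-o(1))\log n$. Since $W=\rho\,[p_n-(1-1/\rho)]$, letting $J\to\infty$ completes the proof.
\end{proof}

\section{Applications}\label{sec:app}

\begin{enumerate}[label=\alph*.]
\item \emph{The number of servers for a given loss target.} Let $\rho<1$, and for a target $\epsilon$ put $n_0:=\log\epsilon/\log\sigma$. The pooled queue needs $n_0+O(1)$ places. Inverting \eqref{eq:main} shows that the least number of servers for which some allocation has $p_n\le\epsilon$ is
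\[
n_0+\Big(\frac C{g_0}+o(1)\Big)\sqrt{n_0},\qquad \epsilon\downarrow0 .
\]
By \eqref{eq:mainw}, the same asymptotics can be achieved with expected delay at most $(A/\rho)\sqrt{n/g_0}$.

\item \emph{The value of unequal servers.} Table \ref{tbl} compares the optimum with the equal split and with the pooled queue, for Poisson arrivals. The entries for the equal split are the classical asymptotics of Erlang's formula with offered load $\rho n$; see \cite{Jag}.

\item \emph{Other routing rules.} For given exponential servers, choosing the fastest idle one minimizes loss among rules that assign each arrival to an idle server \cite{DLR,Ross}. Our lower bounds on $p_n^*$ therefore apply to all such rules.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|c|}\hline
 & Equal split & Optimal split & M/M/1/$n$\\ \hline
$\rho<1$: $p_n$ & $(\rho e^{1-\rho})^{n+o(n)}$ & $\rho^ne^{(C+o(1))\sqrt n}$ & $\sim(1-\rho)\rho^n$\\ \hline
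$\rho=1$: $p_n$ & $\sim\sqrt{2/(\pi n)}$ & $\sim(\log n)^2/n$ & $\sim1/n$\\ \hline
$\rho>1$: $p_n-(1-1/\rho)$ & $\sim\dfrac1{\rho(\rho-1)n}$ & $\sim\dfrac{\log^2(1-1/\rho)}n$ & $O(\rho^{-n})$\\ \hline
\end{tabular}
\caption{Blocking with Poisson arrivals, unit capacity and room for $n$ customers.}\label{tbl}
\end{table}

\section{Discussion}\label{sec:disc}

For $\rho<1$, a loss-minimizing design separates the two functions of a server. A number of order $\sqrt n$ of the servers do almost all of the work. The others hold customers during rare bursts, and each of them lowers the blocking probability by a factor that is, on average, close to that of a waiting place in the pooled queue. The remaining difference comes from the granularity of the working servers. Finer servers bring the factor closer to $\sigma$ but lengthen service, and Theorems \ref{thm:main} and \ref{thm:inf} give the rate of this exchange.

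The results are asymptotic, for a fixed arrival law and exponential service times, and we have not estimated the rate of convergence. It would be useful to find the terms that follow $C\sqrt n$ in \eqref{eq:main}, and a formula that remains valid as $\rho\to1$ with $n$ and so connects Theorems \ref{thm:main} and \ref{thm:over}. We also leave open whether the optimal allocation is unique for each finite $n$.

\end{document}
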